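# Chance Level of Iterative Graph Similarity for Randomly Labeled Molecules

Claude

*Autonomous unpublished manuscript*

The iterative similarity measure of Rupp, Proschak, and Schneider optimizes an assignment of neighbors at every step of an unbounded recursion. We ask how much similarity this freedom can produce by chance. We take two connected skeletons of bounded degree, draw their atom types independently from a common distribution, and compare types with the Dirac kernel. If no type has probability above $1/q$, the expected similarity of two given atoms is $O(\sqrt{(\log q)/q})$, uniformly in the size and shape of the skeletons and in the recursion weight $\alpha$. The same bound holds for the normalized similarity of the molecules in the limit $\alpha\to1$. This order, logarithm included, is attained as $\alpha\to1$ by cubic graphs with $q$ equally likely types and no bond kernel. For every nondegenerate distribution, even on two types, both expectations stay below 1 by a margin depending only on the distribution and the degree bound.

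## 1. INTRODUCTION

A similarity score is hard to interpret without knowing what unrelated objects score. This chance level has been studied for molecular fingerprints.[1] It matters most for measures that search for a best alignment, because a search also finds structure in noise. Two random words over $q$ letters agree in a fraction $1/q$ of their positions, but their longest common subsequence covers a fraction asymptotic to $2/\sqrt q$.[2,3] Two random labelings of one binary tree by $n$ distinct leaf names have an agreement subtree of expected size $\Theta(\sqrt n)$.[4]

Rupp, Proschak, and Schneider[5] extended the optimal assignment approach[6] by a recursion: two atoms are similar if their types agree and their neighbors can be assigned to similar neighbors. A weight $\alpha$ balances the two parts. Large values were usually best in their experiments, but they remark that information about vertex comparisons is lost as $\alpha\to1$. The concern is plausible. The weight of each comparison tends to zero, the number of optimized assignments grows without bound, and a large molecule contains many accidental matches. Can the recursion then make unrelated labelings look alike, and which skeletons help it most?

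The closest results come from two areas. Kalikow[7] and Heicklen and Hoffman[8] proved obstructions to matching random walks in random sceneries on the integer line. Vershik and Gorbulsky[9] treat abelian and nilpotent groups and review Vershik's example on the free group. These theorems concern particular homogeneous graphs and use other notions of matching, and we do not subsume them. In graph learning, the optimal transition coupling distance[10] and the discounted Weisfeiler–Lehman distance[11] rest on nearly the same recursion as ref 5. We know of no bound on the chance level of any of these measures that is uniform over all graphs of bounded degree.

We determine the worst-case chance level up to a constant factor. For $q$ equally likely types and any degree bound of at least 3, it is of order $\sqrt{(\log q)/q}$. It thus exceeds the square-root law of subsequences by an unbounded factor. The extra factor comes from a cubic graph on which coupled random walks behave as they would at a single vertex of degree about $\log q$.

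Section 2 develops the method for the upper bounds. Section 3 proves these bounds and their sharpness, and section 4 concludes.

## 2. METHOD

**2.1. Similarity Measure and Null Model.** Let $G=(V,E)$ and $G'=(V',E')$ be finite connected graphs with at least two vertices and maximum degree at most $\Delta$, where $\Delta\ge3$ is fixed. We write $d(x)$ for the degree of $x$. Logarithms are natural, and implied constants may depend on $\Delta$.

All vertices of both graphs receive independent labels from one distribution on a finite set. The vertex kernel $k_v(x,y)$ is 1 for equal labels and 0 otherwise. The edge kernel $k_e$ is arbitrary with values in $[0,1]$. For $0<\alpha<1$, the atom similarity of ref 5 is the unique solution of

$$X_\alpha(x,y)=(1-\alpha)k_v(x,y)+\frac{\alpha}{\max\{d(x),d(y)\}}\max_\pi\sum_{(x',y')\in\pi}X_\alpha(x',y')\,k_e(xx',yy'),\tag{1}$$

where $\pi$ ranges over matchings between the neighbors of $x$ and those of $y$. The molecular similarity $\kappa_\alpha(G,G')$ is the value of an optimal assignment for the matrix $X_\alpha$, divided by $\sqrt{|V||V'|}$. Hence $\kappa_\alpha\le\max X_\alpha$. A subscript 1 denotes the limit $\alpha\to1$.

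**2.2. Coupled Random Walks.** Let $P,P'$ be the transition matrices of simple random walk on $G,G'$. Put $R=(1-\alpha)(I-\alpha P)^{-1}$, and define $R'$ likewise. For a function $F$ on $V\times V'$, let $MF(x,y)$ be the largest mean of $F$ under a coupling of $P(x,\cdot)$ and $P'(y,\cdot)$. For a reward $r\ge0$ on $V\times V'$, let $Y_\alpha[r]$ be the unique solution of

$$Y=(1-\alpha)r+\alpha MY.\tag{2}$$

A coupling $(S_t,S'_t)$ of the walks is *co-adapted* if, given the joint past, each walker moves to a uniformly chosen neighbor. We use the following standard facts of discounted dynamic programming.[12]

- $Y_\alpha[r](v,v')$ is the maximum of $(1-\alpha)\sum_t\alpha^t\,\mathbb E\,r(S_t,S_t')$ over co-adapted couplings started at $(v,v')$. It is attained by one of finitely many rules that depend only on the current pair.
- $Y_\alpha[r]$ is monotone, subadditive, and positively homogeneous in $r$. If $r(x,y)=f(x)$, it equals $Rf(x)$.
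- A function satisfying eq 2 with $\ge$ (or $\le$) in place of equality lies above (or below) $Y_\alpha[r]$.

**Lemma 1.** *(a) $X_\alpha\le Y_\alpha[k_v]$, with equality if both graphs are cubic and $k_e\equiv1$. (b) The limits $X_1$, $\kappa_1$, and $Y_1[r]$ exist. For a reward $r$ determined by the labels,*

$$\mathbb E\max Y_1[r]\le2\sup_{\alpha,v,v'}\mathbb E\,Y_\alpha[r](v,v').$$

*Proof.* (a) A matching with weights $1/\max\{d(x),d(y)\}$ can be completed to a coupling, so $X_\alpha\le(1-\alpha)k_v+\alpha MX_\alpha$. For equal degrees, every coupling is a mixture of perfect matchings by Birkhoff's theorem.

(b) Each entry of $X_\alpha$ or $Y_\alpha[r]$ is the maximum of finitely many bounded rational functions of $\alpha$, so the limits exist. Independent steps give $Y_\alpha\ge\alpha(P\otimes P')Y_\alpha$, hence $Y_1\ge(P\otimes P')Y_1$. By the minimum principle, $Y_1$ is constant on each component of the tensor product of $G$ and $G'$. There are at most two components. Bound the maximum by the sum over one fixed pair in each. ∎

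**2.3. Short Lists.** A coupling can only profit from matches that both walkers are about to visit. We attach to every vertex a short list of such destinations. The construction is a fixed-point version of the Misra–Gries summary for frequent items,[13,14] with a floor borrowed from the divisible sandpile.[15] Until the end of section 2 we fix $\alpha$ and omit it.

**Lemma 2.** *Let $m\ge1$ be an integer and $b=\Delta m+1$. In each graph there are vertex sets $B(x)$ and weights $c(x)\in[0,\Delta]$, not depending on the labels, with the following properties.*

*(i) $|B(x)|\le b$, and every vertex lies in at most $b$ of these sets.*

*(ii) $Rc\le2/m$ on $G$, and $R'c\le2/m$ on $G'$.*

*(iii) Let $A\subseteq V\times V'$ be a random set containing each pair with probability at most $\epsilon$. Put $N(x,y)=|A\cap(B(x)\times B(y))|$ and $\tilde r(x,y)=(c(x)+c(y))N(x,y)$. Then, at every starting pair,*

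$$\mathbb E\,Y[1_A]\le m\epsilon+\mathbb E\,Y[\tilde r].$$

*Proof.* For $g:V\times V\to[0,1/(1-\alpha)]$, set

$$h(x,u)=1_{x=u}+\alpha\sum_zP(x,z)g(z,u).$$

Let $c(x)$ be the larger of $1/m$ and the $(m+1)$th largest entry of $h(x,\cdot)$, where a missing entry counts as 0. The map $g\mapsto\max\{h-c,0\}$ is a continuous self-map of a cube, so it has a fixed point $g$ by Brouwer's theorem. Put $\nu=h-g=\min\{h,c\}$ and $B(x)=\{u:h(x,u)>0\}$. Then

$$(I-\alpha P)g(\cdot,u)=1_u-\nu(\cdot,u).\tag{3}$$

Each row of $g$ has at most $m$ nonzero entries, so $|B(x)|\le b$. Multiplying eq 3 by $d(x)$ and summing over $x$ gives

$$\sum_xd(x)\nu(x,u)=d(u)-(1-\alpha)\sum_xd(x)g(x,u)\le\Delta.\tag{4}$$

Where $g(x,u)>0$, we have $\nu(x,u)\ge1/m$. The degrees of these vertices $x$ therefore sum to at most $\Delta m$. Only their neighbors and $u$ itself can have $u$ in their list, which proves (i).

Either $c(x)=1/m$, or $c(x)=\nu(x,u)$ for at least $m+1$ vertices $u$. Hence $c(x)\le\Delta$ by eq 4, and $c(x)\le(1+\sum_u\nu(x,u))/m$. Applying $R$ to eq 3 and summing over $u$ gives

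$$(1-\alpha)\sum_ug(\cdot,u)+R\sum_u\nu(\cdot,u)=1.\tag{5}$$

This proves (ii).

Construct $g',h'$ in the same way on $G'$, and let

$$F(x,y)=\sum_{(u,w)\in A}\min\{g(x,u),g'(y,w)\}.$$

Under any coupling, the mean of a minimum is at most the minimum of the means. Consequently,

$$1_A(x,y)+\alpha MF(x,y)\le\sum_{(u,w)\in A}\min\{h(x,u),h'(y,w)\}\le F(x,y)+\tilde r(x,y).$$

Thus $Z=(1-\alpha)F+Y[\tilde r]$ satisfies $Z\ge(1-\alpha)1_A+\alpha MZ$, and so $Y[1_A]\le Z$. Finally, $g'(y,\cdot)$ has at most $m$ nonzero entries, so eq 5 gives $(1-\alpha)\mathbb E F\le m\epsilon$. ∎

**2.4. Coarsening of Signatures.** In large graphs, some pairs of lists contain unusually many matches, and a coupling may seek them out. We treat such pairs as matches of a new and much rarer kind, and iterate. Induction over scales is also the method of refs 7 and 8. Here the scales are supplied by Lemma 2, so no geometry is needed.

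A *signature system* consists of a finite set $\Sigma$ with a symmetric relation $\sim$, and of an element $s(x)\in\Sigma$ for each vertex of either graph. The element $s(x)$ must be determined by the labels of the graph containing $x$. Put

$$A=\{(x,y)\in V\times V':s(x)\sim s(y)\},\qquad\Phi(A)=\max_{v,v'}\mathbb E\,Y[1_A](v,v').$$

Given positive integers $m,j,k$, we define the *coarsened* system. Its signature $s^+(x)$ is the list $(s(u))_{u\in B(x)}$, an element of the set $\Sigma^+$ of lists of length at most $b$. Two lists are related if each has at least $k$ entries related to some entry of the other. Let $A^+$ be the resulting set of pairs. Call $x$ *crowded* if some $\sigma\in\Sigma$ is related to at least $j$ entries of $s^+(x)$.

Suppose that $\Pr(s(x)\sim\sigma)\le\epsilon$ and $\Pr(x\text{ is crowded})\le\rho$ for all $x$ and $\sigma$. Then

$$\Phi(A)\le m\epsilon+\frac{4jk}{m}+2\Delta b^2\bigl(\Phi(A^+)+2\rho\bigr).\tag{6}$$

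Indeed, each pair lies in $A$ with probability at most $\epsilon$, because the two labelings are independent. If neither $x$ nor $y$ is crowded, every entry of their lists occurs in fewer than $j$ related pairs. In that case $N(x,y)\ge jk$ forces $(x,y)\in A^+$. Hence

$$\tilde r(x,y)\le jk\,(c(x)+c(y))+2\Delta b^2\bigl(1_{A^+}(x,y)+1_{x\text{ crowded}}+1_{y\text{ crowded}}\bigr),$$

and eq 6 follows from Lemma 2.

For an integer $D$, call a system *$D$-local* if $|\Sigma|\le e^D$ and there are deterministic vertex sets $W(x)$, each in the graph of $x$, such that:

- $|W(x)|\le D$, and every vertex lies in at most $D$ of these sets;
- for all $x$ and $\sigma$, the event $s(x)\sim\sigma$ is contained in an event $\mathcal E(x,\sigma)$ that has probability at most $D^{-24}$ and depends only on the labels in $W(x)$.

**Lemma 3.** *There is $D_0=D_0(\Delta)\ge2$ such that every $D$-local system with $D\ge D_0$ satisfies $\Phi(A)\le D^{-3}$.*

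*Proof.* Coarsen with $m=D^{10}$ and $j=k=D^3$. For large $D$ we have $b\le D^{11}/2$.

Each set $W(u)$ meets $W(u')$ for at most $D^2$ vertices $u'$. Among any $D^3$ vertices there are therefore $D$ with pairwise disjoint sets. For $\Lambda\in\Sigma^+$, let $\mathcal E^+(x,\Lambda)$ be the event that $\bigcup_{\sigma\in\Lambda}\mathcal E(u,\sigma)$ occurs for at least $D^3$ vertices $u\in B(x)$. By independence and a union bound,

$$\Pr\mathcal E^+(x,\Lambda)\le b^D(bD^{-24})^D\le D^{-2D}.$$

This event contains the event $s^+(x)\sim\Lambda$, and it depends only on the labels in $W^+(x)=\bigcup_{u\in B(x)}W(u)$. By Lemma 2(i), these sets have size at most $bD$, and every vertex lies in at most $bD$ of them. Also $|\Sigma^+|\le(e^D+1)^b\le e^{D^{12}}$. So for large $D$ the coarsened system is $D^{12}$-local. Lists $\Lambda$ of length one show that we may take $\rho=e^DD^{-2D}\le D^{-D}$.

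We now use downward induction on $D$, with the graphs fixed. If $D^3>|V|$, then $A^+$ is empty. Otherwise $\Phi(A^+)\le D^{-36}$ by the statement for $D^{12}$. In both cases eq 6 gives

$$\Phi(A)\le D^{-14}+4D^{-4}+\Delta D^{22}(D^{-36}+2D^{-D}),$$

which is at most $D^{-3}$ once $D$ exceeds a bound depending only on $\Delta$. ∎

## 3. RESULTS

**3.1. Many Atom Types.** A single coarsening step turns the labels into a local system.

**Theorem 1.** *There is $C=C(\Delta)$ with the following property. If no label has probability above $1/q$, where $q\ge2$ is an integer, then for all $G,G',\alpha,v,v'$,*

$$\mathbb E\,X_\alpha(v,v')\le C\sqrt{\frac{\log q}{q}}\qquad\text{and}\qquad\mathbb E\,\kappa_1(G,G')\le C\sqrt{\frac{\log q}{q}}.$$

*Proof.* By Lemma 1 it suffices to bound $\mathbb E\,Y_\alpha[k_v](v,v')$, and we may assume that $q$ is large. Merging labels can only increase $k_v$. By repeatedly merging two labels of probability below $1/q$, we may assume that there are at most $q+1$ labels, each of probability at most $2/q$.

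Let $s(x)$ be the label of $x$ and let $\sim$ be equality, so that $1_A=k_v$ and $\epsilon=2/q$. Coarsen with

$$m=\lceil\sqrt{q\log q}\,\rceil,\qquad j=12,\qquad k=\lceil24\log q+2e^2b^2/q\rceil=O(\log q).$$

Since $b\le q^{2/3}$, a vertex is crowded with probability at most $\binom b{12}(2/q)^{11}\le q^{-3}$. For a fixed list $\Lambda$, the probability that at least $k$ vertices of $B(x)$ have labels in $\Lambda$ is at most

$$\binom bk\Bigl(\frac{2b}q\Bigr)^k\le\Bigl(\frac{2eb^2}{kq}\Bigr)^k\le e^{-k}\le q^{-24}.$$

Moreover $|\Sigma^+|\le(q+2)^b\le e^q$. The coarsened system is thus $q$-local with $W(x)=B(x)$. Lemma 3 and eq 6 give

$$\Phi(A)\le\frac{2m}q+\frac{48k}m+6\Delta q^{4/3-3}=O\Bigl(\sqrt{\tfrac{\log q}q}\Bigr).\qquad∎$$

**3.2. Few Atom Types.** Theorem 1 says nothing when one element, such as carbon, dominates. A uniform gap nevertheless remains.

**Theorem 2.** *For $0<\theta\le1/2$ there is $\delta=\delta(\Delta,\theta)>0$ with the following property. If no label has probability above $1-\theta$, then for all $G,G',\alpha,v,v'$,*

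$$\mathbb E\,X_\alpha(v,v')\le1-\delta\qquad\text{and}\qquad\mathbb E\,\kappa_1(G,G')\le1-\delta.$$

*Proof.* By Lemma 1(a), it suffices to bound $\mathbb E\,Y_\alpha[k_v](v,v')$ and $\mathbb E\max Y_1[k_v]$. After merging, we may assume that the labels $f(x)$ lie in $\{0,1\}$ and have mean $p\in[\theta/2,1-\theta]$. For $\alpha\le1/2$, the first term of eq 2 already gives a gap, so let $\alpha>1/2$. Let $T$ be a large integer depending only on $\Delta$ and $\theta$.

Suppose first that one graph, say $G$, has fewer than $2^T$ vertices. With probability at least $(\theta/2)^{2^T}$, all its labels are 1. Then $Y_\alpha[k_v](x,y)=R'f(y)$. This has expectation $p\le1-\theta$, and its limit as $\alpha\to1$ does not depend on $y$. Both bounds follow.

Now let both graphs have at least $2^T$ vertices. Put $s(x)=(P^tf(x))_{0\le t\le T}$, using $P'$ on $G'$, and let $\sim$ be equality. The entries are multiples of $\lambda=(\Delta!)^{-T}$ in $[0,1]$, so $|\Sigma|\le e^{O(T^2)}$. We show that this system is local.

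Let $n_t$ be the number of vertices at distance $t$ from $x$. Given the labels at smaller distances, $P^tf(x)$ is a constant plus a combination of $n_t$ new labels with positive coefficients. As in Erdős's argument,[16] the choices that yield a prescribed value form an antichain. By the LYM inequality,[17] their probability is at most the largest atom of the binomial distribution with parameters $n_t,p$. That atom is at most $(n_t+1)^{-a}$ for some $a=a(\theta)>0$.

Let $r(x)$ be the least $r$ with $\prod_{t=0}^r(n_t+1)\ge2^T$. It exists and is less than $T$. Let $W(x)$ be the ball of radius $r(x)$ about $x$. Let $\mathcal E(x,\sigma)$ be the event that $s(x)$ agrees with $\sigma$ in the entries $0,\dots,r(x)$. It depends only on $W(x)$ and has probability at most $2^{-aT}$.

We have $n_{t-1}\ge n_t/\Delta$. So if $t<r(x)$ and $n_t\ge\Delta^i$, then $\Delta^{i(i+1)/2}<2^T$. Hence $|W(x)|\le w:=T\Delta^{\sqrt{2T}+2}$.

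To bound the overlap, let $u\in W(x)$ with $u\ne x$. On a shortest path from $u$ to $x$, let $z_i$ be the vertex at distance $\min\{2^i,\operatorname{dist}(u,x)\}$ from $u$. If $z_i\ne x$, the ball of radius $2^i$ about $z_i$ contains $z_{i+1}$ and lies in $W(x)$. Thus $z_{i+1}$ always belongs to the largest ball about $z_i$ that has at most $w$ vertices. It follows that $u$ lies in at most $1+\Delta w^{\lceil\log_2T\rceil}=e^{O(\sqrt T\log T)}$ sets $W(x)$.

For large $T$, the system is therefore $D$-local with $D=\lfloor2^{aT/24}\rfloor\ge D_0$. Lemmas 3 and 1(b) give $\Phi(A)\le1/8$ for every $\alpha$, and $\mathbb E\max Y_1[1_A]\le1/4$.

Finally, fix the labels and consider any co-adapted coupling. If $s(S_t)\ne s(S'_t)$, then for some $i\le T$ the conditional means of $f(S_{t+i})$ and $f(S'_{t+i})$ differ by at least $\lambda$. These two labels then differ with conditional probability at least $\lambda$. Summing over $t$ with weights $(1-\alpha)\alpha^t$ yields

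$$1-Y_\alpha[k_v]\ge\frac{\lambda\alpha^T}{T+1}\bigl(1-Y_\alpha[1_A]\bigr).$$

Both bounds follow. ∎

**3.3. Hubs.** At a vertex of degree $K$, eq 1 may assign the branches by any permutation. We show that a cubic graph of size $e^{O(K)}$ can imitate this.

A *hub* is a connected graph whose vertices have degree 3, except for some vertices of degree 1, called *ports*. An *excursion* is a random walk started at a port and stopped on its next visit to a port. A hub has *error at most $\eta$* if the following holds for every permutation $\sigma$ of the ports and every port $a$. The excursions from $a$ and from $\sigma(a)$ have a co-adapted coupling under which, with probability at least $1-\eta$, they end simultaneously in ports of the form $a'$ and $\sigma(a')$.

We use three standard facts about random walk on a connected graph with $n$ vertices and $n_E$ edges.[18] Expected hitting times are at most $2n_En$. The expected return time to a vertex $a$ of degree 1 is $2n_E$. The walk from such a vertex reaches a set $Z$ not containing $a$ before returning with probability at least $1/\operatorname{dist}(a,Z)$.

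**Lemma 4.** *For all sufficiently large $K$ of the form $3\cdot2^J$, there is a hub with $K$ ports, at most $e^{3K}$ vertices, and error at most $e^{-K^2}$.*

*Proof.* We construct hubs $H_0,\dots,H_J$, where $H_j$ has $3\cdot2^j$ ports, $n_j$ vertices, and error at most $\eta_j$. Put $\ell_j=K^{10j}$. The hub $H_0$ is the star with three leaves, and $\eta_0=0$.

*Construction.* Let $H_{j-1}$ have $L$ ports, and write $\ell=\ell_j$. A *state* $\omega=(U_1,U_2,z,u)$ is an ordered partition of $\{1,\dots,2L\}$ into two sets of size $L-1$ and two single elements. There are at most $4^{2L}$ states, and permutations of $\{1,\dots,2L\}$ act on them. For $i=1,2$, the *$i$-class* of $\omega$ consists of the $L$ states with the same $u$ and the same set $U_i\cup\{z\}$. The hub $H_j$ has four parts.

- *Wires.* For every state $\omega$ there is a path $(\omega,0),\dots,(\omega,2\ell)$. The second coordinate is the *position*. Each wire vertex has one further neighbor, its *fork*, which has the same state and position.
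- *Subhubs.* For every position, every $i$, and every $i$-class, there is a copy of $H_{j-1}$. Its ports are identified with the forks of that class at that position.
- *Bridges.* The vertex $(\omega,2\ell)$ is joined to $(\bar\omega,2\ell)$, where $\bar\omega$ arises by exchanging $z$ and $u$.
- *Funnels.* Funnel 1 is a full binary tree of depth at most $4L$ whose leaves are the vertices $(\omega,0)$ with $u=1$. Port 1 is attached to its root. Funnel $u$, with port $u$, is a copy whose leaves are obtained by applying the transposition $(1\,u)$.

All vertices other than ports have degree 3. Any two ports are at distance at most $5\ell_j$, via one bridge. Counting gives $n_j\le6\cdot4^{2L}\ell_jn_{j-1}$. Therefore $\log n_j\le2K\log4+O(\log^3K)\le3K$ for all $j\le J$.

We prove by induction that $\eta_j\le(6e^{3K})^je^{-K^3}$. For large $K$ and $j\le J$, this bound is below $e^{-K^2}$.

*Transfers.* Let $p(a,a')$ be the probability that an excursion of $H_{j-1}$ from $a$ ends at $a'$. The values with $a\ne a'$ differ from one another by at most $\eta_{j-1}\le e^{-K^2}$, by the definition of error. Also $\sum_{a'\ne a}p(a,a')\ge1/(5\ell_{j-1})$, and $\ell_{j-1}=e^{O(\log^2K)}$. Hence these values are within a factor of 2 of one another.

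Call a subhub excursion that ends at a different fork a *transfer*. A transfer exchanges $z$ with one of the $2(L-1)$ elements of $U_1\cup U_2$. Given the past, the next transfer makes any prescribed exchange with probability at least $1/(4L)\ge1/(2K)$. From a wire vertex, the walker steps to the fork and at once begins a transfer with probability at least $1/(23\ell_{j-1})$.

Start a single walker at a wire vertex in position $\ell-1$ or $\ell$. Let $\tau_1,\dots,\tau_r$, with $r\le K$, be transpositions fixing $u$. Say that this sequence is *completed* once the walker has visited states fixed by $\tau_1,\dots,\tau_r$, in that order. We claim that

$$\Pr(\text{position }0\text{ or }2\ell\text{ is reached before completion})\le e^{-K^3}.\tag{7}$$

For this estimate we may prolong the wires indefinitely, together with their forks and subhubs. The walker visits at least $\ell-1$ distinct positions before it reaches $0$ or $2\ell$. Considering the first visit to each, the number of transfers made by then stochastically dominates a binomial variable with mean at least $K^{10}/24$. By the Chernoff bound, it is at least $K^9$ except with probability $e^{-K^4}$.

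Since $|U_1|\ge2$, at most four suitable exchanges bring any two given elements other than $u$ into $U_1$. The resulting state is fixed by their transposition. So, until completion, each block of four transfers advances the sequence with conditional probability at least $(2K)^{-4}$. The corresponding binomial mean over $K^9$ transfers is at least $K^5/65$. These transfers therefore complete the sequence except with probability $e^{-K^4}$. This proves eq 7.

*Coupling.* Fix $\sigma$ and a starting port $a$. Let $u$ be the last entry of the first walker's state, or the number of its funnel. We maintain a permutation $\varphi$ with $\varphi(u)=\sigma(u)$.

When the first walker is at the wire vertex or fork of $(\omega,t)$, the second is at that of $(\varphi\omega,t)$, and they take corresponding steps. They enter subhubs together and with the same $i$. The permutation $\varphi$ maps one class onto the other, so it induces a permutation of the ports of $H_{j-1}$. Inside the subhubs we use the coupling for that permutation.

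The product of transpositions $\psi_u=(1\,\sigma(u))(1\,u)$ maps $u$ to $\sigma(u)$ and funnel $u$ onto funnel $\sigma(u)$. The walkers can therefore move through the funnels together if $\varphi=\psi_u$. They can cross bridges together, preserving $\varphi(u)=\sigma(u)$, if $\varphi=\sigma$. Accordingly, define the *target* as $\psi_u$ in the funnel and at positions below $\ell$, and as $\sigma$ at the other positions. Start with $\varphi=\psi_a$.

At every step between positions $\ell-1$ and $\ell$, write the new target as $\varphi\tau_1\cdots\tau_r$, with $r\le K$ transpositions fixing $u$. This sequence replaces any earlier one. Whenever the first walker is at a wire vertex or fork whose state $\omega$ is fixed by the next transposition $\tau_i$, replace $\varphi$ by $\varphi\tau_i$. The second walker need not move, because $\varphi\tau_i\omega=\varphi\omega$. On completion, $\varphi$ equals the target.

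The coupling *fails* if a subhub coupling fails, or if position $0$ or $2\ell$ is reached with an uncompleted sequence. After a failure the walkers move independently. The coupling is co-adapted, and without failure it ends in ports $a'$ and $\sigma(a')$.

An excursion has expected length at most $3n_j$. Each step starts at most one subhub excursion and at most one sequence. By eq 7,

$$\eta_j\le3n_j\bigl(\eta_{j-1}+e^{-K^3}\bigr)\le(6e^{3K})^je^{-K^3}.\qquad∎$$

**3.4. Sharpness.** Two symmetric branches with about $\sqrt q$ atoms each share a label with constant probability. The same birthday argument underlies ref 4. A hub lets us use smaller branches, because each can choose among about $\log q$ partners.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for every sufficiently large $q$, some connected cubic graph $G$ with $O(\sqrt{q\log q})$ vertices has the following property. Let $G'$ be a copy of $G$, let the labels be uniform on $q$ types, and let $k_e\equiv1$. Then for all $v,v'$,*

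$$\mathbb E\,X_1(v,v')\ge c_0\sqrt{\frac{\log q}q}\qquad\text{and}\qquad\mathbb E\,\kappa_1(G,G')\ge c_0\sqrt{\frac{\log q}q}.$$

*Proof.* Choose $K=3\cdot2^J$ with $(\log q)/20<K\le(\log q)/10$. Choose a power of two $m$ with $\lambda:=Km^2/q\in(1/8,1/2]$. Take the hub of Lemma 4, which has at most $q^{0.3}$ vertices and error at most $\eta=e^{-K^2}$.

A *dendron* is a complete binary tree with $m$ leaves, in which each leaf is also joined to the two leaves at tree distance four. Its automorphisms that fix the root act transitively on the leaves. Identify each port with the root of its own dendron. The resulting graph $G$ is cubic and contains cycles of length five. It has $n\le3Km=O(\sqrt{q\log q})$ vertices.

A *coincidence* is a pair of equally labeled leaves, one in $G$ and one in $G'$. Two coincidences *conflict* if they use the same dendron of $G$ or the same dendron of $G'$. The expected number of coincidences is $(Km)^2/q=\lambda K$. Coincidence events are pairwise independent, so the expected number of conflicts is at most $2K\binom{Km^2}2q^{-2}\le\lambda^2K$. Deleting one coincidence from each conflict leaves a conflict-free family of size $\mu$, where

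$$\mathbb E\mu\ge(\lambda-\lambda^2)K\ge K/16.$$

Fix the labels. There are a permutation $\sigma$ of the ports, and isomorphisms from each dendron $a$ of $G$ onto dendron $\sigma(a)$ of $G'$, that realize all $\mu$ coincidences. We couple the walks in two modes.

In *search mode*, the walkers move independently until they are at ports $1$ and $\sigma(1)$. The tensor square of $G$ is connected, because $G$ is not bipartite. It is 9-regular with $n^2$ vertices, so a search takes expected time at most $9n^4$.

In *follow mode*, the walkers use the isomorphisms inside the dendrons and the coupling for $\sigma$ inside the hub. When a hub coupling fails, they return to search mode.

Start in search mode. At most one hub excursion begins per step, so the expected discounted number of searches is at most $1+\eta/(1-\alpha)$. The discounted fraction of time spent searching is thus at most $9n^4(1-\alpha+\eta)$. In follow mode, the labels agree whenever the first walker is at one of the $\mu$ selected leaves. As $\alpha\to1$, the discounted fraction of time it spends there tends to $\mu/n$. By Lemma 1(a),

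$$\min_{v,v'}X_1(v,v')\ge\frac\mu n-9n^4\eta.$$

The expectation of the right side is at least $1/(48m)-9q^4e^{-K^2}$. Here $1/m\ge\sqrt{(\log q)/(10q)}$, and the second term is smaller than any power of $1/q$. Since $\kappa_1\ge\min X_1$, both claims follow. ∎

**3.5. Scope.** The molecule-level upper bounds do need the limit $\alpha\to1$. Take two randomly labeled rings of $n$ atoms, with $k_e\equiv1$ and $\alpha$ fixed. For each $r$, the law of large numbers allows all but $o(n)$ atoms to be assigned to atoms with identically labeled neighborhoods of radius $r$. Such pairs have $X_\alpha\ge1-\alpha^{r+1}$. Hence $\kappa_\alpha\to1$ in probability as $n\to\infty$. The final assignment can thus make large unrelated molecules look identical, whereas the recursion cannot.

The three theorems also hold with $1-d_{\mathrm{OTC}}$ in place of $\kappa_1$. Here $d_{\mathrm{OTC}}$ is the optimal transition coupling distance,[10] the least probability of unequal labels under a stationary Markovian coupling of the two simple random walks. Our proofs bound $\max Y_1[k_v]$, and this equals $1-d_{\mathrm{OTC}}$. [This is the usual vanishing-discount argument; compare ref 11. A stationary coupling has agreement probability at most $\max Y_\alpha[k_v]$ for every $\alpha$. Conversely, one of the finitely many rules is optimal along a sequence $\alpha\to1$, and its discounted occupation law converges to a stationary law.]

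## 4. CONCLUSIONS

For $q$ equally likely atom types, the Dirac vertex kernel, and a fixed degree bound of at least 3, the worst-case chance level of the iterative atom similarity is $\Theta(\sqrt{(\log q)/q})$. The same holds for the molecular similarity in the limit $\alpha\to1$. This limit retains information about atom types: for any nondegenerate distribution, it separates independent labelings from identical ones by a margin that does not shrink with molecular size.

The constants obtained here are too weak to serve as significance thresholds, and the extremal skeletons are combinatorial objects rather than plausible compounds. We do not know whether the logarithm can occur for acyclic or planar skeletons, or what the best margin in Theorem 2 is.

## REFERENCES AND NOTES

(1) Baldi, P.; Nasr, R. When is chemical similarity significant? The statistical distribution of chemical similarity scores and its extreme values. *J. Chem. Inf. Model.* **2010**, *50*, 1205–1222.

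(2) Chvátal, V.; Sankoff, D. Longest common subsequences of two random sequences. *J. Appl. Probab.* **1975**, *12*, 306–315.

(3) Kiwi, M.; Loebl, M.; Matoušek, J. Expected length of the longest common subsequence for large alphabets. *Adv. Math.* **2005**, *197*, 480–498.

(4) Misra, P.; Sullivant, S. Bounds on the expected size of the maximum agreement subtree for a given tree shape. arXiv:1809.04488.

(5) Rupp, M.; Proschak, E.; Schneider, G. Kernel approach to molecular similarity based on iterative graph similarity. *J. Chem. Inf. Model.* **2007**, *47*, 2280–2286.

(6) Fröhlich, H.; Wegner, J.; Sieker, F.; Zell, A. Optimal assignment kernels for attributed molecular graphs. Proceedings of ICML 2005; pp 225–232.

(7) Kalikow, S. $T,T^{-1}$ transformation is not loosely Bernoulli. *Ann. Math.* **1982**, *115*, 393–409.

(8) Heicklen, D.; Hoffman, C. $T,T^{-1}$ is not standard. *Ergodic Theory Dynam. Systems* **1998**, *18*, 875–878.

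(9) Vershik, A. M.; Gorbulsky, A. D. Scaled entropy of filtrations of σ-fields. arXiv:0706.2758.

(10) O'Connor, K.; McGoff, K.; Nobel, A. B. Optimal transport for stationary Markov chains via policy iteration. *J. Mach. Learn. Res.* **2022**, *23*.

(11) Brugère, T.; Wan, Z.; Wang, Y. Distances for Markov chains, and their differentiation. arXiv:2302.08621.

(12) Puterman, M. L. *Markov Decision Processes*; Wiley: New York, 1994.

(13) Misra, J.; Gries, D. Finding repeated elements. *Sci. Comput. Program.* **1982**, *2*, 143–152.

(14) Agarwal, P. K.; Cormode, G.; Huang, Z.; Phillips, J. M.; Wei, Z.; Yi, K. Mergeable summaries. *ACM Trans. Database Syst.* **2013**, *38*.

(15) Levine, L.; Peres, Y. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Anal.* **2009**, *30*, 1–27.

(16) Erdős, P. On a lemma of Littlewood and Offord. *Bull. Am. Math. Soc.* **1945**, *51*, 898–902.

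(17) Lubell, D. A short proof of Sperner's lemma. *J. Combin. Theory* **1966**, *1*, 299. The inequality states that an antichain $\mathcal F$ of subsets of an $n$-element set satisfies $\sum_{U\in\mathcal F}\binom n{|U|}^{-1}\le1$.

(18) Lyons, R.; Peres, Y. *Probability on Trees and Networks*; Cambridge University Press: New York, 2016; Chapter 2.
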